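# Consistent Markets with Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Londoño's state dependent utility is set in consistent markets with Hölder coefficients, where an agent who enters late needs only the current prices. We ask whether those prices must have forgotten any of the past. They need not. Fix the law of a continuous process $P$ and any modulus of continuity $\omega$ with $\omega(x)/x\to\infty$ as $x\downarrow0$. We construct a uniquely solvable equation $\dot Z=\beta(t,P,Z)$ in the plane, with $\beta$ of modulus $\omega$, such that almost surely, at every time $t$, the whole past of $P$ is a Borel function of $(t,P_t,Z_t)$. For Brownian motion the result is sharp in two ways. A diffusion in $\mathbb R^m$ with locally Lipschitz coefficients determines at most $m$ linearly independent Wiener integrals, even through Borel functions. One additional coordinate does not suffice if it has no volatility and solves a uniquely solvable equation with a bounded, locally $9/10$-Hölder drift. We apply these results to optimal consumption with a path dependent endowment.

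## 1. Introduction

Optimal consumption and investment are simplest to describe when finitely many numbers summarize the past. The dynamic programming solution of Merton (1971) relies on such a state. The martingale method of Karatzas et al. (1987) and Cox and Huang (1989) does not, but its strategies may depend on the whole history of the market. Londoño (2009) objects to this dependence, since two agents with equal wealth and preferences should act alike whenever they entered the economy. He therefore works with *consistent* processes, which can be restarted at any time from their current value. He allows Hölder coefficients, whereas the classical theory of stochastic flows asks for Lipschitz ones.

In this paper we ask how much of the past such a process can carry. Can the prices that a late agent observes reveal everything that happened before he arrived?

Earlier work suggests that they cannot. Obstructions to finite dimensional states were found for nonlinear filters by Hazewinkel et al. (1983) and Chaleyat-Maurel and Michel (1984), and for interest rates by Björk and Svensson (2001) and Filipović and Teichmann (2003). Emerson (2026) gives a recent rank bound for filters. These results concern smooth or differentiable realizations. The standard Markov representation of fractional processes is infinite dimensional (Carmona and Coutin (1998)).

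The closest positive result that we know is due to Nutz et al. (2022). They construct martingales whose present value determines their history, but in discrete time and with measurable transitions. Alberti et al. (2019) show that smooth maps can compress without loss on a set of positive measure.

We prove that two additional coordinates of bounded variation can record the entire past of any continuous process, exactly and at all times (Theorem 1). Their drift is jointly continuous, with any prescribed modulus weaker than Lipschitz. In particular, the Riemann–Liouville fractional Brownian motion is a function of time and of a three dimensional diffusion whose coefficients are Hölder of every order below one. The drift is built for a given law of the process. The map that reads the past is only Borel, so the result concerns information and does not give a numerical method.

We also prove two converses for Brownian motion. Theorem 2 extends the rank obstruction to locally Lipschitz coefficients and arbitrary Borel readings. Thus the Hölder class used by Londoño differs in kind from the Lipschitz class. Theorem 3 shows that the two coordinates of Theorem 1 cannot be reduced to one.

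The idea of the construction is to store a number in the fine digits of a coordinate. The difficulty is that the motion needed to store one number erases finer digits. We arrange that, at each stage, every point has a neighborhood where one of the two coordinates moves at constant speed. Its digits are safe there, and can be copied to the other coordinate.

Some ingredients are borrowed. Alternate copying between two variables appears in Branicky (1995). Approximation by staircases is familiar from proofs of Kolmogorov's superposition theorem, as in Kahane (1975). The unstable point of a continuous copying rule, which we avoid by a random choice, is the phenomenon described by Lamport (2012).

Section 2 fixes the model. Section 3 contains the construction and Section 4 the two converses. Section 5 returns to the agents who enter at different times.

## 2. The model

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. Let $\mathcal F_{s,t}$ be generated by its increments on $[s,t]$ and the null sets. A random variable is *a function of* another if it is almost surely equal to a Borel function of it.

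We recall the markets of Londoño (2005, 2009). The positive prices $P(s,t,p)=(P^0,\dots,P^n)$, started from $p$ at time $s$, are $\mathcal F_{s,t}$-measurable and *consistent*:
$$P(s,t,p)=P(s',t,P(s,s',p)),\qquad s\le s'\le t .$$
The $i$-th stock pays dividends at rate $\delta_i$, and
$$dP^i=P^i(b_i\,dt+\sigma_i\,dW),\qquad dP^0=-P^0(r\,dt+\theta'\,dW),$$
$$b+\delta-r\mathbf 1=\sigma\theta,\qquad \theta\in\ker^\perp\sigma. \tag{1}$$
The coefficients obey the same restarting rule and are locally Hölder in $p$, with some positive exponent. We assume that the prices too are locally Hölder in $p$, uniformly in $t$. An initial vector $\bar p$ is fixed. We write $P_t=P(0,t,\bar p)$, and $H_t=P^0_t/\bar p^0$ for the state price density.

**Definition 1.** Let $P$ and $Z$ be continuous processes, with $P$ taking values in $\mathbb R^k$. The pair has *perfect recall* if there is a Borel map $\Psi$ into $C([0,T];\mathbb R^k)$ such that, almost surely,
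$$\Psi(t,P_t,Z_t)=P_{\cdot\wedge t}\qquad\text{for all }t\in[0,T].$$

**Condition 1.** The function $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing and $\omega(x)/x\to\infty$ as $x\downarrow0$.

A smaller modulus only strengthens Theorem 1. Taking a minimum, we therefore assume that $\omega(x)\le x\log(e+1/x)$. Vectors carry the maximum norm, and
$$\|f\|=\sup|f|+\sup_{y\ne y'}\frac{|f(y)-f(y')|}{\omega(|y-y'|)} .$$
Functions of finite norm form a Banach space, and they are Hölder of every order below one.

Let $\mathbb Y=\mathbb R\times\mathbb R^k\times\mathbb R^2$, with points $y=(t,p,z)$. A *field* is a map $\beta:\mathbb Y\to\mathbb R^2$ of finite norm. By Osgood's criterion the equation
$$\dot Z_t=\beta(t,P_t,Z_t),\qquad Z_0=0, \tag{2}$$
has exactly one solution along each continuous path. We write $Y^\beta_t=(t,P_t,Z_t)$. The Gronwall–Bihari inequality shows that solutions depend on the path and on the initial value in a Hölder continuous way. It also gives a nonrandom increasing function $\Delta_\beta$, with $\Delta_\beta(0+)=0$, such that for every field $\beta'$
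$$\sup_t|Y^{\beta'}_t-Y^\beta_t|\le\Delta_\beta(\sup|\beta'-\beta|). \tag{3}$$

**Definition 2.** A *Lipschitz diffusion of dimension $m$* is a continuous adapted process $R$ on $[0,T]$, with values in an open subset of $\mathbb R^m$ and a nonrandom initial value, such that $dR=\mu(t,R)\,dt+\Sigma(t,R)\,dW$. The coefficients are Borel. On compact subsets of the domain they are bounded and Lipschitz in the state, uniformly in $t$.

For $t\le u$, pathwise uniqueness makes $R_u$ measurable with respect to $\sigma(R_t)\vee\mathcal F_{t,u}$. Hence
$$\mathbf E[\xi\mid\mathcal F_t]\text{ is a function of }R_t\text{ whenever }\xi\text{ is an integrable function of }R_u. \tag{4}$$

The next example shows that the requirement of probability one in Definition 1 is essential.

**Example 1.** Let $d=1$ and $\epsilon>0$, and enumerate the rational points $(a_j,q_j)$ of $(0,T)\times\mathbb R$. Choose a smooth bump $\varrho_j$ of integral one near $a_j$, and a smooth step $\chi_j$ at $q_j$. If they are narrow enough, then $\int\varrho_j(t)\chi_j(W_t)\,dt=1_{\{W_{a_j}>q_j\}}$ with probability at least $1-2^{-j}\epsilon$. Let $0<\eta_{j+1}\le\eta_j/3$ decrease so fast that $\beta(t,w)=\sum_j\eta_j\varrho_j(t)\chi_j(w)$ is $C^\infty$. Then the single number $\int_0^T\beta(t,W_t)\,dt$ determines $W$ on an event of probability at least $1-\epsilon$.

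## 3. A Perturbation approach

In this section $P$ is any continuous process in $\mathbb R^k$. We write $\langle x\rangle=\operatorname{dist}(x,\mathbb Z)$. Condition 1 enters through the following fact: for all $M,\kappa>0$,
$$\min(Mx,\eta)\le\kappa\,\omega(x)\quad\text{for all }x>0,\text{ if }\eta\text{ is small enough}. \tag{5}$$
Indeed, $Mx\le\kappa\omega(x)$ on some interval $(0,x_0]$, and it suffices that $\eta\le\kappa\omega(x_0)$.

**Lemma 1.** Let $\nu$ be a $\sigma$-finite Borel measure on $\mathbb R$ and let $\kappa>0$. There is a function $\Gamma:\mathbb R\to\mathbb R$ with $\|\Gamma-\mathrm{id}\|\le\kappa$ that is locally constant outside a closed $\nu$-null set.

**Proof.** Start with $\Gamma_0=\mathrm{id}$, and regard $N_0=\mathbb R$ as a union of unit intervals. Suppose that $\Gamma_j$ has slope $2^j$ on a periodic union $N_j$ of closed intervals, of density $2^{-j}$, and slope zero elsewhere. Cut these intervals into short equal pieces. On each piece, double the slope on the left half and make it zero on the right half. This defines $\Gamma_{j+1}$ and $N_{j+1}\subset N_j$.

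The difference $\Gamma_{j+1}-\Gamma_j$ vanishes outside $N_j$ and is $2^j$-Lipschitz. It is uniformly as small as we wish, so by (5) we can make its norm at most $2^{-j-1}\kappa$. The limit $\Gamma$ is locally constant outside the closed Lebesgue null set $N=\bigcap N_j$.

Fubini's theorem gives $\int\nu(N+a)\,da=0$. Choose $a$ with $\nu(N+a)=0$, and replace $\Gamma$ by $\Gamma(\cdot-a)+a$. $\square$

For $0<\lambda\le1/16$ and $u\in[1/4,3/4]$, let $v_u$ be the continuous $1$-periodic function equal to $-1$ on $[\lambda,u-\lambda]$, equal to $1$ on $[u-1+\lambda,-\lambda]$, and affine on the gaps. It is $1/\lambda$-Lipschitz.

**Lemma 2.** Let $\dot x=\varrho(t)v_u(x-\xi(t))$ on a compact interval, where $\varrho$ and $\xi$ are continuous, $\varrho\ge0$, $\int\varrho=1$ and $|\xi|\le\lambda$.

(a) If $\langle x-u\rangle\ge2\lambda$ at the start, then $\langle x\rangle\le2\lambda$ at the end.

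(b) If $2\lambda\le\mu\le1/10$ and $\langle x\rangle\le\mu$ at the start, then $\langle x\rangle\le\mu$ throughout.

**Proof.** Modulo one, $\dot x=-\varrho$ on $[2\lambda,u-2\lambda]$ and $\dot x=\varrho$ on $[u-1+2\lambda,-2\lambda]$. So $x$ cannot leave $[-2\lambda,2\lambda]$ or $[-\mu,\mu]$. In case (a) it reaches the first of these intervals, because the distance to be covered is less than one. $\square$

From now on $\nu$ is Lebesgue measure plus the measure $B\mapsto\sum_j\mathbf E\int_0^T1_B(P^j_t)\,dt$, where the sum runs over the coordinates of $P$.

**Definition 3.** For a field $\beta$, let $O_i$ be the open set of points near which $\beta_i$ is constant, and let $O=O_1\cap O_2$. We call $\beta$ *terraced* if

- $\inf\beta_1>0$ and $\inf\beta_2>0$;
- $O_1\cup O_2=\mathbb Y$;
- for some closed $\nu$-null set $N$, every point with no coordinate in $N$ belongs to $O$.

For a terraced field, each coordinate of $Z$ is increasing with a Lipschitz inverse, so it spends zero time in $N$. By the choice of $\nu$, the same holds almost surely for the other coordinates of $Y^\beta$. Thus
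$$\mathbf P(Y_t^\beta\in O)=1\quad\text{for almost every }t. \tag{6}$$

The main step shows that a terraced field can be made to remember one more number.

**Proposition 1.** Let $\beta$ be terraced and let $f:\mathbb R^k\to[0,1/2]$ be Lipschitz. Let $0<\epsilon<1/10$ and $0\le a<T-\epsilon$. There exist a terraced field $\beta'$ with $\|\beta'-\beta\|\le\epsilon$, a continuous function $\Theta$ on $\mathbb Y$, and $\rho>0$, such that every field $\beta''$ with $\sup|\beta''-\beta'|\le\rho$ satisfies
$$\mathbf P\Big(|\Theta(Y_t^{\beta''})-f(P_a)|\le\epsilon\ \text{ for all }t\in[a+\epsilon,T]\Big)\ge1-\epsilon. \tag{7}$$

**Proof.** *Step 1: the copying schedule.* Write $Y=Y^\beta$ and $D_i(y)=\min\{1,\operatorname{dist}(y,\mathbb Y\setminus O_i)\}$. We make four successive choices. In each one, the stated property of the path is allowed to fail with probability at most $\epsilon/8$.

(i) Choose a compact set $Q$ that contains the unit ball around $Y_t$ for all $t$. Since $O_1\cup O_2=\mathbb Y$, there is $\gamma\in(0,1/8]$ with $\max(D_1,D_2)\ge8\gamma$ on $Q$.

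(ii) Choose $h\in(0,\epsilon/3)$ so that $|Y_t-Y_s|\le\gamma$ and $|f(P_t)-f(P_s)|\le\epsilon/8$ whenever $|t-s|\le2h$.

By (6) there are times $a=t_0<t_1<\dots<t_{K+1}=T$, with gaps less than $h$, such that $Y_{t_1},\dots,Y_{t_K}\in O$ almost surely. Take $\ell\in(4\gamma,8\gamma)$ that is not an atom of any $D_1(Y_{t_j})$, and put
$$U_1=O\cap\{D_1>\ell\},\qquad U_2=O\cap\{D_1<\ell\},\qquad \lambda=\frac{\epsilon}{32(K+1)} .$$
Then $D_i>4\gamma$ on $U_i\cap Q$. For $1\le j\le K$, the point $Y_{t_j}$ lies almost surely in exactly one $U_i$. We call this $i$ the *source* at $t_j$.

(iii) Choose Lipschitz functions $\chi_i:\mathbb Y\to[0,1]$ with compact support in $U_i$, and $\gamma'\in(0,\gamma]$, with the following property. For each $j$, if $i$ is the source at $t_j$, then $\chi_i=1$ on the ball of radius $2\gamma'$ around $Y_{t_j}$.

(iv) Choose $\tau>0$, smaller than every gap, so that $|Y_t-Y_s|\le\gamma'$ and $|f(P_t)-f(P_s)|\le\lambda$ whenever $|t-s|\le\tau$.

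All four properties hold on an event $A$ with $\mathbf P(A)\ge1-\epsilon/2$. Let $I_0=[t_1-\tau,t_1]$, and let $I_j=[t_j,t_j+\tau]$ for $1\le j\le K$. Let $\varrho_j\ge0$ be smooth, with integral one and support in the interior of $I_j$.

*Step 2: the perturbation.* For $\eta\in(0,1]$ define the continuous functions
$$\phi_i(y)=\frac{z_i-t\beta_i(y)}{\eta},\qquad i=1,2,$$
which we call *phases*. Write $i^*=3-i$. For $u_0,\dots,u_K\in[1/4,3/4]$ put
$$g_i=\eta\,\varrho_0(t)\,\chi_i\,v_{u_0}\big(\phi_i-f(p)\big)+\eta\sum_{j=1}^K\varrho_j(t)\,\chi_{i^*}\,v_{u_j}(\phi_i-\phi_{i^*}). \tag{8}$$
The first term writes $f(P)$ into the phase of the source. The other terms copy the phase of the source to the other coordinate.

The supports of $g_1$ and $g_2$ are disjoint compact subsets of $O$. On $O$ the phases are locally affine, with Lipschitz constant at most $(1+\sup|\beta|)/\eta$. Hence $g$ is $M$-Lipschitz and $|g|\le M\eta$, where $M$ depends neither on $\eta$ nor on the $u_j$.

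Let $\tilde Y=Y^{\beta+g}$. By (3) and (5) we can fix $\eta$ so that, for every choice of the $u_j$,
$$|g|\le\min\Big(\frac\epsilon3,\frac{\inf\beta_1}2,\frac{\inf\beta_2}2\Big),\qquad \min(Mx,2M\eta)\le\frac\epsilon3\,\omega(x),\qquad \sup_t|\tilde Y_t-Y_t|\le\gamma'. \tag{9}$$
During a time interval that $\tilde Y$ spends in $O_i$, the value of $\beta_i(\tilde Y_t)$ is constant. On such an interval
$$\frac d{dt}\phi_i(\tilde Y_t)=\frac{g_i(\tilde Y_t)}\eta . \tag{10}$$

For the moment let the $u_j$ be independent, uniformly distributed, and independent of $P$. Evaluate the two arguments of $v_{u_j}$ in (8) along $\tilde Y$, at the left end of $I_j$. They depend only on $P,u_0,\dots,u_{j-1}$. So each is within $2\lambda$ of $u_j+\mathbb Z$ with probability at most $8\lambda$. The probability that this ever happens is at most $16\lambda(K+1)=\epsilon/2$.

By Fubini's theorem we can fix nonrandom $u_j$ with the same bound. Remove the exceptional event from $A$, so that now $\mathbf P(A)\ge1-\epsilon$.

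*Step 3: reading the number.* We work on $A$. Put $F=f(P_a)$, and call $\langle\phi_i(\tilde Y_t)-F\rangle$ the *error* of $i$ at time $t$. Let $e_j=\epsilon/8+2\lambda(j+1)$, so that $e_j\le\epsilon/4$ for $j\le K$.

During $I_j$, $j\ge1$, the path $\tilde Y$ is within $2\gamma'$ of $Y_{t_j}$. During $I_0$ it is within $2\gamma'$ of $Y_{t_1}$. In each case it lies in $O$, the cutoff of the source equals one, and the other cutoff vanishes. We claim that for $1\le j\le K$
$$\text{the source at }t_j\text{ has error}\le e_{j-1}\text{ at }t_j,\quad\text{and both errors are}\le e_j\text{ at }t_j+\tau. \tag{11}$$

For $j=1$ the first assertion follows from (10) and Lemma 2(a) on $I_0$, with $x=\phi_i(\tilde Y_t)-f(P_{t_1-\tau})$ and $\xi=f(P_t)-f(P_{t_1-\tau})$. On $I_j$, $j\geq1$, the phase of the source is constant. By Lemma 2(a) the other phase ends within $2\lambda$ of it, modulo one. So the first assertion implies the second.

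Now let $j<K$, and let $i$ be the source at $t_{j+1}$. Then $D_i(Y_{t_{j+1}})>4\gamma$, while $|\tilde Y_t-Y_{t_{j+1}}|\le2\gamma$ on $[t_j+\tau,t_{j+1}]$. On this interval $\tilde Y$ lies in $O_i$ and $g=0$, so the phase of $i$ is constant. This proves (11) by induction.

Let $t\in[a+\epsilon,T]$, and let $i$ be any index with $D_i(\tilde Y_t)>4\gamma$. Take the largest $j\in\{1,\dots,K\}$ with $t_j+\tau\le t$. On $[t_j,t]$ the path $\tilde Y$ is within $3\gamma$ of $\tilde Y_t$, hence in $O_i$. So the error of $i$ is at most $e_j$ on $[t_j+\tau,\,t\wedge t_{j+1}]$.

This error can change before $t$ only if $t\in I_{j+1}$ and $i$ is not the source there. In that case the two phases are within $2e_j$ of each other at $t_{j+1}$, modulo one, and Lemma 2(b) keeps them so. In every case the error of $i$ at $t$ is at most $3e_j\le3\epsilon/4$.

Define the continuous function
$$\Theta=\frac{w_1\langle\phi_1\rangle+w_2\langle\phi_2\rangle}{\max(w_1+w_2,\gamma)},\qquad w_i=(D_i-4\gamma)^+ .$$
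On $Q$ the denominator equals $w_1+w_2$. Since $\langle F\rangle=F$, we obtain $|\Theta(\tilde Y_t)-F|\le3\epsilon/4$ on $[a+\epsilon,T]$. The function $\Theta$ is uniformly continuous on $Q$. By (3), there is therefore $\rho>0$ such that (7) holds for every field within uniform distance $2\rho$ of $\beta+g$.

*Step 4: restoring the terraces.* Take $\Gamma$ from Lemma 1, let it act on every coordinate of $\mathbb Y$, and put $\beta'=\beta+g\circ\Gamma$. If $x=|y-y'|$, then
$$|g(\Gamma y)-g(\Gamma y')|\le\min(Mx,2M\eta)+M\kappa\,\omega(x),\qquad |g\circ\Gamma-g|\le M\kappa .$$
For small $\kappa$, (9) gives $\|\beta'-\beta\|\le\epsilon$ and $\inf\beta_i'>0$. We can also require $\sup|\beta'-\beta-g|\le\rho$, which gives (7).

For small $\kappa$ the supports of $g_1\circ\Gamma$ and $g_2\circ\Gamma$ are still disjoint subsets of $O$. Near a point in the support of $g_i\circ\Gamma$, the component $\beta'_{i^*}=\beta_{i^*}$ is constant. Near a point in neither support, $\beta'=\beta$. This proves the second requirement of Definition 3. For the third, add the exceptional set of $\Gamma$ to $N$. $\square$

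**Theorem 1.** Let $P$ be a continuous process in $\mathbb R^k$, let $\omega$ satisfy Condition 1, and let $\kappa>0$. There is a field $\beta$ with $\|\beta\|\le\kappa$, depending on the law of $P$, such that $P$ and the solution $Z$ of (2) have perfect recall.

**Proof.** Let $\varphi(x)=\frac14+\frac1{2\pi}\arctan x$. List the pairs $(a_m,j_m)$, where $a_m\in[0,T)$ is rational and $j_m$ is a coordinate of $P$, so that each pair occurs infinitely often.

Start from the terraced field $\beta^0\equiv(\kappa/2,\kappa/2)$. Apply Proposition 1 to $\beta^{m-1}$, with $a=a_m$, $f(p)=\varphi(p^{j_m})$ and an admissible tolerance
$$\epsilon_m\le2^{-m}\min(\kappa/2,\rho_1,\dots,\rho_{m-1}).$$
This gives $\beta^m$, $\Theta_m$ and $\rho_m$. The fields converge in norm to a field $\beta$ with $\|\beta\|\le\kappa$ and $\|\beta-\beta^m\|\le\rho_m$ for all $m$.

Thus every instance of (7) applies to $\beta$. By the Borel–Cantelli lemma, almost surely only finitely many of those events fail. On this one event of probability one,
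$$\varphi(P^j_a)=\lim_{m\to\infty,\ (a_m,j_m)=(a,j)}\Theta_m(Y^\beta_t)$$
for all $j$, all $t\le T$ and all rational $a\in[0,t)$.

For $y=(t,p,z)$, prescribe values at the rationals $a<t$ by these limits, and prescribe the value $p$ at the rationals $a\ge t$. Let $\Psi(y)$ be the continuous path with these values if there is one, and zero otherwise. Restriction to the rationals is a Borel isomorphism of path space onto a Borel set. So $\Psi$ is Borel. $\square$

**Remark 1.** If $P=W$, then $(t,W_t,Z_t)$ solves an autonomous equation in $\mathbb R^{d+3}$ with constant volatility, bounded log-Lipschitz drift and pathwise uniqueness. Its value at any $t\le T$ generates $\mathcal F_t$, up to null sets. If $P$ is the continuous observation process of a filtering problem, the optimal filter at time $t$ is a function of $(P_t,Z_t)$.

## 4. Processes that Forget

We first show that Condition 1 cannot be relaxed to allow $\omega(x)=x$. In view of Example 1, an argument that discards events of small probability cannot do this. We use the following fact about Sobolev maps. For Lipschitz maps it is closely related to the description of level sets by Alberti et al. (2013).

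**Lemma 3.** Let $U\subset\mathbb R^{m+1}$ be an open ball and let $F\in W^{1,m+2}(U;\mathbb R^m)$. There is no Borel map $\Phi$ with $\Phi(F(x))=x$ for almost every $x\in U$.

**Proof.** Let $q\le m$ be the largest order of a minor of $\nabla F$ that is nonzero on a set of positive measure. After relabeling, such a minor is $J=\det(\partial_iF_j)_{i,j\le q}$. If $\nabla F=0$, take $q=0$ and $J=1$. Define
$$\mathcal Jg=\det\frac{\partial(F_1,\dots,F_q,g)}{\partial(x_1,\dots,x_{q+1})}.$$
For compactly supported $g\in W^{1,m+2}(U)$ we have $\int\mathcal Jg=0$. This holds for smooth maps because a Jacobian is a divergence, and it extends by mollification and Hölder's inequality.

By the choice of $q$, $\mathcal JF_j=0$ almost everywhere for all $j$. For $\zeta\in C_c^\infty(U)$ and $\psi\in C_c^\infty(\mathbb R^m)$, the chain rule gives
$$0=\int\mathcal J\big(\zeta\,\psi(F)\big)=\int\psi(F)\,\mathcal J\zeta .$$
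So the image under $F$ of the finite signed measure $\mathcal J\zeta\,dx$ is zero. The last integral therefore vanishes for every bounded Borel $\psi$.

If $\Phi$ exists, we may take $\psi(F(x))=x_{q+1}$. Then $0=\int x_{q+1}\mathcal J\zeta=-\int\zeta J$ for all $\zeta$. Hence $J=0$ almost everywhere, a contradiction. $\square$

**Theorem 2.** Let $R$ be a Lipschitz diffusion of dimension $m$, and let $0<t\le T$. The space of $f\in L^2([0,t];\mathbb R^d)$ for which $\int_0^tf\cdot dW$ is a function of $R_t$ has dimension at most $m$. In particular, $R_t$ does not generate $\mathcal F_t$.

**Proof.** Suppose that this space contains orthonormal $f_1,\dots,f_{m+1}$. Complete them to an orthonormal basis, and use the independent Gaussian variables $x_j=\int_0^tf_j\cdot dW$ as coordinates.

Choose an open set $V$, relatively compact in the domain, such that $R$ stays in $V$ on $[0,t]$ with positive probability. Multiply the coefficients by a smooth cutoff with compact support in the domain, equal to one near $\overline V$. Let $\tilde R$ solve the resulting globally Lipschitz equation, and put
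$$F=\tilde R_t,\qquad\chi=\min_{u\le t}\operatorname{dist}(\tilde R_u,V^c).$$
By local uniqueness, $\mathbf P(\chi>0)>0$ and $F=R_t$ on $\{\chi>0\}$.

For globally Lipschitz coefficients, $\tilde R_u$ belongs to every Malliavin space $\mathbb D^{1,q}$, and $\sup_s\mathbf E\sup_u|D_s\tilde R_u|^q<\infty$ (Nualart (2006), Theorem 2.2.1). Take the minimum defining $\chi$ over a finite set of times. By the Lipschitz chain rule, the result has a derivative of norm at most $C\sup_u\|D\tilde R_u\|_{L^2}$, with $C$ independent of that set. These finite minima are bounded in $\mathbb D^{1,m+2}$, and they converge to $\chi$ in $L^{m+2}$ as the times become dense. By weak compactness $\chi\in\mathbb D^{1,m+2}$.

Approximate $(F,\chi)$ in $\mathbb D^{1,m+2}$ by smooth functions of finitely many $x_j$, and apply Fubini's theorem. For almost every value of $(x_j)_{j>m+1}$, the pair belongs to $W^{1,m+2}_{\rm loc}$ as a function of $(x_1,\dots,x_{m+1})$. By Morrey's theorem, $\chi$ has a continuous version on each such slice.

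Since $\mathbf P(\chi>0)>0$, a set of slices of positive measure contains balls on which $\chi>0$. For almost all of these slices, $(x_1,\dots,x_{m+1})$ is a Borel function of $F$ almost everywhere on the ball. This contradicts Lemma 3. $\square$

**Corollary 1.** Let $d=1$, $0<|\alpha|<1/2$ and $B_t=\int_0^t(t-s)^\alpha\,dW_s$. For the process $Z$ of Theorem 1 with $P=W$, every $B_t$ is a function of $(W_t,Z_t)$. There is no Lipschitz diffusion $R$, of any dimension, such that every $B_t$ is a function of $R_t$.

**Proof.** The first assertion holds because $B$ is adapted. For the second, fix $t\in(0,T)$. By (4), $\int_0^t(u-s)^\alpha\,dW_s$ would be a function of $R_t$ for every $u\in(t,T]$. These integrands are linearly independent: a linear relation extends analytically in $s$ up to the smallest $u$ involved, where just one term is singular. This contradicts Theorem 2. $\square$

We turn to the number of coordinates. The proof couples two Brownian motions together with a time integral, a problem treated for $\int W\,dt$ by Ben Arous et al. (1995). Here the integrand is rough and no nondegeneracy is assumed.

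**Theorem 3.** Let $d=1$, and let $\beta:[0,T]\times\mathbb R^2\to\mathbb R$ be bounded and locally Hölder of order $9/10$. Assume that $\dot z=\beta(t,w_t,z)$ has a unique forward solution for every continuous path $w$ and every initial time and value. Let $Z$ be the solution along $W$ with $Z_0=0$. Then the path $W$ is not a function of $(W_T,Z_T)$.

**Proof.** Let $z^0$ be the solution along the zero path. If $\beta(t,\cdot,z^0_t)$ is constant for every $t\in(0,T)$, then $Z=z^0$ and the assertion is clear. Otherwise there are $s\in(0,T)$, $w_1<w_2$ and $\alpha>0$ with
$$|\beta(s,w_2,z_s^0)-\beta(s,w_1,z_s^0)|=3\alpha(w_2-w_1). \tag{12}$$
We construct Brownian motions $W$ and $W'$ that are almost surely different, but satisfy $(W_T,Z_T)=(W'_T,Z'_T)$ with positive probability. This proves the theorem.

Put $\Lambda_h(t,w,z)=|\beta(t,w+h,z)-\beta(t,w,z)|/h$. All estimates take place in one compact set, and the constants $C$ do not depend on the small scale $h$.

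*One round.* Suppose that at a time $t\le(s+T)/2$ both paths are at $w\in[w_1-1,w_2+1]$. Suppose also that the values $z=Z_t$ and $z'=Z'_t$ satisfy
$$\Lambda_h(t,w,z)\ge\alpha,\qquad|z-z'|\le h^{3.55}. \tag{13}$$
Let $g=\beta(t,\cdot,z)$ and $l=h^{1.25}$, and put
$$\vartheta=\frac{z-z'}{g(w+h)-g(w)},\qquad\text{so that }|\vartheta|\le Ch^{2.55}.$$
By the triangle inequality we can choose $w^*\in\{w,w+h/2\}$ with $\Lambda_{h/2}(t,w^*,z)\ge\Lambda_h(t,w,z)$.

Run each Brownian motion through four pieces:

1. until it leaves $(w-l,w+l)$;
2. until it hits $w+h$;
3. until it leaves $(w+h-l,w+h+l)$;
4. until it hits $w^*$.

The two exit times $\tau_1,\tau_3$ and the two exit sides are independent. Given these four variables the pieces are independent, and the laws of pieces 2 and 4 depend only on the sides.

Each exit time has density $l^{-2}q(\cdot/l^2)$, where the exit density $q$ of $(-1,1)$ has bounded variation. A translation by $\vartheta$ changes this law by at most $C|\vartheta|/l^2\le Ch^{0.05}$ in total variation. We can therefore give the two paths the same exit sides and the same pieces 2 and 4, and arrange that
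$$\tau_1'=\tau_1-\vartheta,\qquad\tau_3'=\tau_3+\vartheta \tag{14}$$
except with probability $Ch^{0.05}$. Pieces 1 and 3 are then drawn from their conditional laws. Under (14), both paths reach $w^*$ after the same total time $S$.

Call the round *successful* if (14) holds, $\tau_1+\tau_3\le h^{2.45}$, $S\le h^{1.9}$, and both paths stay within distance one of $w$. It fails with probability at most $Ch^{0.05}$. Indeed, $\mathbf E(\tau_1+\tau_3)=2h^{2.5}$. Also, a Brownian motion within $2h$ of its target needs more than time $h^{1.9}/3$ with probability at most $Ch^{0.05}$, and it first travels a distance $1/2$ with probability at most $Ch$.

In a successful round, $\beta(u,\cdot,Z_u)$ and $\beta(u,\cdot,Z'_u)$ differ from $g$ by at most $Ch^{1.71}$ on $[w-1,w+1]$. Replacing them by $g$ changes the increments of $Z$ and $Z'$ by at most $Ch^{3.61}$. After this replacement, pieces 2 and 4 contribute equally to both.

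On pieces 1 and 3, replace $g$ by $g(w)$ and $g(w+h)$ respectively. This costs at most $Cl^{0.9}h^{2.45}=Ch^{3.575}$. Therefore
$$Z'_{t+S}-Z_{t+S}=z'-z+\vartheta\big(g(w+h)-g(w)\big)+O(h^{3.575})=O(h^{3.575}).$$
For small $h$ we conclude that
$$|Z_{t+S}-Z'_{t+S}|\le(h/2)^{3.55},\qquad\Lambda_{h/2}(t+S,w^*,Z_{t+S})\ge\Lambda_h(t,w,z)-Ch^{0.71}. \tag{15}$$

*Starting the rounds.* Take $h_0=(w_2-w_1)/N$ with $N$ a large integer. By (12), some $\bar w\in[w_1,w_2]$ has $\Lambda_{h_0}(s,\bar w,z_s^0)\ge3\alpha$.

The point $(\bar w,z_s^0)$ is in the support of $(W_s,Z_s)$. To see this, take a path that stays at zero until just before $s$ and then moves to $\bar w$. Uniqueness and the Arzelà–Ascoli theorem make $Z_s$ continuous in the path, and Wiener measure has full support.

On $[0,s]$, take $W$ and $W'$ conditionally independent given a common endpoint. They are almost surely different. For any neighborhood $V$ of $(\bar w,z^0_s)$, both states lie in $V$ with probability
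$$\mathbf E\big[\mathbf P((W_s,Z_s)\in V\mid W_s)^2\big]>0 .$$
If $V$ is small, (13) holds on this event for $h_0$, with $2\alpha$ in place of $\alpha$.

*Iteration.* On this event run rounds at the scales $h_j=2^{-j}h_0$, until one fails. Choose $h_0$ so small that the losses $Ch_j^{0.71}$ in (15) add up to less than $\alpha$, the times $h_j^{1.9}$ to less than $(T-s)/2$, and the failure probabilities to less than $1/2$. The base point moves by at most $h_0$ in total. So the hypotheses of a round persist after each success.

When the rounds end, or if they never start, continue both paths with the increments of one fresh Brownian motion. Conditionally on the previous rounds, each path runs in each round as a stopped Brownian motion. By the strong Markov property, each path is a Brownian motion if we allow at most $j$ rounds. Letting $j\to\infty$, the same holds for the full construction.

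With positive probability every round succeeds. By (15) the two states then agree at a time before $T$, and by uniqueness they agree at $T$. $\square$

**Remark 2.** A scalar drift of finite norm satisfies the hypotheses of Theorem 3. So the plane in Theorem 1 cannot be replaced by the line. The theorem does not cover Hölder exponents below $9/10$, or an additional coordinate with its own volatility. We leave those cases open.

## 5. Consumption and Entering Times

Let $\varepsilon\ge0$ be a progressively measurable endowment rate with $\mathbf E\int_0^TH_u\varepsilon_u\,du<\infty$. Its minimal wealth is
$$L_t=-H_t^{-1}\,\mathbf E\Big[\int_t^TH_u\varepsilon_u\,du\ \Big|\ \mathcal F_t\Big].$$
For homogeneous preferences and a consistent endowment, the optimal consumption found by Londoño (2009) at wealth $X_t>L_t$ can be written as
$$c_t=\alpha^I_t\,(X_t-L_t),$$
where $\alpha_t^I$ is nonrandom and depends only on the preferences. Apart from current wealth, this rule involves the history only through $L_t$. An agent who enters at time $t$ can follow it if he can find $L_t$ from the prices.

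**Problem 1.** Can finitely many assets be added to a market so that, for every endowment as above and every $t$, the minimal wealth $L_t$ is a function of the current prices?

The answer is positive for Hölder markets and negative for Lipschitz ones.

**Theorem 4.** (a) Consider a market as in Section 2 whose prices $P_t$ generate $(\mathcal F_t)$, and let $\kappa>0$. One can add two stocks with zero volatility and rates of return bounded by $\kappa$, so that the result is again such a market. It has the same $r$, $\theta$ and $H$, and the same trading gains. Its price vector at each time $t$ generates $\mathcal F_t$ up to null sets. In particular, $L_t$ is a function of the current prices for every endowment.

(b) Suppose that the price vector of a market, including $P^0$, is a Lipschitz diffusion. For the endowment $\varepsilon_u=H_u^{-1}\exp(W^1_{u/2})$, there are at most countably many $t$ for which $L_t$ is a function of $P_t$.

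**Proof.** (a) Take $\beta$ from Theorem 1. Let $Z(s,t,p,z)$ solve $\dot Z=\beta(t,P(s,t,p),Z)$, starting from $z$ at time $s$. For $i=1,2$ define
$$P^{n+i}=e^{Z_i},\qquad b_{n+i}=\beta_i(t,P,Z),\qquad\sigma_{n+i}=0,\qquad\delta_{n+i}=r-b_{n+i}.$$
The new prices start from one at time zero.

These processes are $\mathcal F_{s,t}$-measurable. Consistency of $P$ and uniqueness of $Z$ make them consistent. The Hölder dependence noted after (2) makes them locally Hölder in the initial prices. The two new rows of (1) read $0=0$, and $\ker\sigma$ is unchanged. Each new stock earns exactly $r$ once its dividend is included, so the trading gains are unchanged.

By Theorem 1 the enlarged price vector at time $t$ determines $P_{\cdot\wedge t}$, and therefore generates $\mathcal F_t$.

(b) Let $\mathcal T$ be the set of such times, and suppose that it is uncountable. Then $\mathcal T\cap(t,2t)$ is uncountable for some $t\in(0,T)$. For $u\in\mathcal T$, the integrable variable $H_uL_u$ is a function of $P_u$. For $u<u'$ in $\mathcal T\cap(t,2t)$, property (4) shows that
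$$\mathbf E[H_{u'}L_{u'}-H_uL_u\mid\mathcal F_t]=\int_u^{u'}\exp(W^1_{v/2})\,dv$$
is a function of $P_t$. Taking difference quotients, $W^1_{u/2}$ is a function of $P_t$ at every point $u$ of $\mathcal T\cap(t,2t)$ that is not isolated. There are infinitely many such points, which contradicts Theorem 2. $\square$

**Remark 3.** Part (a) applies to the Black–Scholes market with one stock. Its prices are smooth functions of $(t,W_t)$, so Theorem 3 shows that one asset of the same kind cannot give perfect recall. The two assets in (a) are chosen once, for the initial vector $\bar p$, and they serve all endowments and all preferences. The resulting consumption rule is Borel in the prices. We do not claim for it the Hölder regularity that Londoño requires of strategies.
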